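\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\sA}{\mathcal A}
\newcommand{\sC}{\mathcal C}
\newcommand{\sE}{\mathcal E}
\newcommand{\sF}{\mathcal F}
\newcommand{\sL}{\mathcal L}
\newcommand{\sQ}{\mathcal Q}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Factor models with small transaction costs]{Consistent prices and well-posedness in factor models with small transaction costs}
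\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly which expected returns are free of arbitrage under arbitrarily small proportional transaction costs in a Black--Scholes market. The market has bounded constant coefficients, finitely many factors, independent idiosyncratic noises that may vanish, and finitely or countably many stocks, all with the same proportional spread. Consistent price systems exist for every positive spread if and only if the growth rates of diversified assets are a concave quadratic function of the betas on every irreducible set, that is, every set whose betas lie on no nontrivial convex quadric. When the market itself is irreducible, a quadratic relation thus replaces the linear one of arbitrage pricing theory. We also find the exact small-spread asymptotics of the first horizon with a free lunch and, for power utility with exponent in $(0,1)$, the leading coefficient of the critical discount rate in the investment and consumption problem.
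\end{abstract}

\maketitle

\section{Introduction}

A frictionless Black--Scholes market is free of arbitrage when expected excess returns are linear in the exposures to risk, and only then. The arbitrage pricing theory of Ross \cite{Ros76} (see \cite{KabKra98} for continuous time) extends this relation to infinitely many stocks, up to a square-summable error. If the relation fails, the problem of optimal investment is ill posed. The strategies that exploit such a failure trade continuously, however, and so they do not survive a bid-ask spread. We ask what remains of the linear relation when the spread is positive but as small as we please.

\subsection{Existing work}
Choi, S\^irbu and \v Zitkovi\'c \cite{CSZ13} found the exact set of parameters for which the one-stock problem of Davis and Norman \cite{DavNor90} has a finite value. It contains a range where the frictionless value is infinite and a sufficiently wide spread makes the value finite. Their method treats the drift and the volatility of a frictionless price inside the spread as controls, and they suggest that it should extend to several assets. Shreve and Soner \cite[Section 12]{ShrSon94} had earlier settled well-posedness for two bonds, the simplest market with a frictionless arbitrage. Later work covers one liquid and one illiquid stock \cite{HTZ19} and two illiquid stocks \cite{Two26}.

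A frictionless price inside the spread, together with a martingale measure, is called a consistent price system \cite{JouKal95}. For one continuous asset, such systems exist for all spreads exactly when no spread allows an arbitrage \cite{GRS10}. Abstract equivalences for large markets are given in \cite{BLT14,KLO14}. These theorems do not say which coefficients are allowed in a concrete model. The standard sufficient conditions are conditional full support \cite{GRS08} and stickiness \cite{Gua06,BPS15}, which ask in particular that prices can stay almost constant with positive probability. This fails whenever a linear combination of log-prices is a nonconstant deterministic function of time. That is the typical situation with more stocks than Brownian motions, and diversification produces it in large factor markets as well.

\subsection{Our contributions}
Our results concern markets with bounded constant coefficients, finitely many factors, independent idiosyncratic noises and a common proportional spread. Every Black--Scholes market with finitely many stocks has this form, whatever its covariance matrix.

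\medskip
\noindent\textit{The expected returns compatible with small costs.}
Theorem \ref{thm:main} gives an explicit necessary and sufficient condition for the existence of consistent price systems at every spread. There is only one obstruction, a delta-neutral buy-and-hold portfolio with nondegenerate positive gamma and positive theta. If the betas of diversified assets fill an open set, the condition reads
\[
\mu_i=\theta\cdot\beta_i+\tfrac12\beta_i^{\top}(\mathrm{Id}-A)\beta_i+\alpha_i,\qquad A\succeq0,\quad\alpha_i\to0,
\]
with $\alpha_i=0$ for stocks without idiosyncratic risk. The security market line may thus be a parabola. At the other extreme, finitely many stocks whose betas are in general position on an ellipsoid through the origin may have arbitrary expected returns, however many of them are redundant. We know of no earlier characterization of this kind.

\medskip
\noindent\textit{Two thresholds.}
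We attach two explicit pricing errors $\eta_1\ge\eta_2\ge0$ to the market. Let $2\eps$ be the logarithmic spread. If $\eta_2>0$, free lunches first appear at a horizon asymptotic to $2\eps/\eta_2$ as $\eps\to0$ (Theorem \ref{thm:horizon}). For power utility with exponent $p\in(0,1)$, the critical discount rate for well-posedness is $(p\eta_1+o(1))/(2\eps)$ (Theorem \ref{thm:wp}).

\medskip
Unlike the one-stock threshold of \cite{CSZ13}, these two formulas are asymptotic. We also do not prove that a least favorable consistent price, that is, a shadow price, exists in these markets.

\subsection{The organization of the paper}
Section \ref{sec:problem} contains the model and the results. Section \ref{sec:heur} leads informally to a discrete tracking problem. Section \ref{sec:verif} derives the results on consistent prices from the solvability of that problem. Solvability is explained in Section \ref{sec:ideas} and proved in Section \ref{sec:exist}. Section \ref{sec:wp} treats well-posedness.

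\section{The Problem and the Main Results}\label{sec:problem}

\subsection{The market}
There is a bond with price $1$, and there are stocks indexed by a finite or countable set $I\not\ni0$, with
\[
dS^i_t=S^i_t\big(\mu_i\,dt+\beta_i\cdot dW_t+\gamma_i\,dB^i_t\big),\qquad S^i_0=1 .
\]
Here $W$ is a standard Brownian motion in $\R^k$, the $B^i$ are scalar standard Brownian motions, and all of them are independent. We use the augmented filtration that they generate. The constants satisfy $\gamma_i\ge0$ and $\sup_i(|\mu_i|+|\beta_i|+\gamma_i)<\infty$. Stock $i$ is bought at $e^{\eps}S^i$ and sold at $e^{-\eps}S^i$, where $\eps>0$. A \textbf{basket} is a deterministic convex combination of finitely many $S^i$. It trades with the same spread.

\subsection{Strategies and free lunches}
A \textbf{strategy} consists of a consumption rate $c\ge0$ and of adapted, right-continuous holdings $\vp^0,(\vp^i)_{i\in I}$ of finite variation. It uses a deterministic finite set of stocks, starts from cash ($\vp^i_{0-}=0$ for $i\in I$), and satisfies
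\[
d\vp^0=\sum_i\big(e^{-\eps}S^i\,d\vp^{i\downarrow}-e^{\eps}S^i\,d\vp^{i\uparrow}\big)-c\,dt,
\]
where $\vp^{i\uparrow}$ and $\vp^{i\downarrow}$ are the cumulative purchases and sales. Its liquidation value is
\[
L=\vp^0+\sum_i\big(e^{-\eps}(\vp^i)^+-e^{\eps}(\vp^i)^-\big)S^i .
\]
A strategy is \textbf{solvent} if $L\ge0$. It has \textbf{bounded credit} on $[0,T]$ if $c=0$ and $L\ge-C(1+\Pi)$ on $[0,T]$, for some constant $C$ and some basket $\Pi$. This is the num\'eraire-free admissibility of \cite{GRS08,GRS10}.

\begin{definition}
A \textbf{free lunch} on $[0,T]$ is a sequence of strategies with zero initial cash and bounded credit, with a common constant $C$, whose values $L^n_T$ converge in probability to some $\xi\ge0$ with $\PP(\xi>0)>0$. A constant such sequence is an \textbf{arbitrage}.
\end{definition}

\subsection{Consistent price systems}
\begin{definition}
An \textbf{$\eps$-consistent price system} on $[0,T]$ is a family of strictly positive martingales $Z^0,(Z^i)_{i\in I}$ with $Z^0_0=1$, such that $\{Z^i_T\}_{i\in I}$ is uniformly integrable and
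\begin{equation}\label{eq:cps}
e^{-\eps}S^iZ^0\le Z^i\le e^{\eps}S^iZ^0,\qquad i\in I.
\end{equation}
\end{definition}
The ratios $Z^i/Z^0$ are consistent prices in the sense of \cite{CSZ13}, and they are martingales under the equivalent measure $Z^0_T\,d\PP$. Uniform integrability is automatic when $I$ is finite. The following fact is standard.

\begin{proposition}\label{pro:easy}
Let $Z$ be an $\eps$-consistent price system on $[0,T]$. For every strategy with bounded credit, $\tilde V=\vp^0Z^0+\sum_i\vp^iZ^i$ is a supermartingale with $\tilde V_0\le\vp^0_{0-}$ and $\tilde V\ge Z^0L$. There is no free lunch on $[0,T]$.
\end{proposition}
\begin{proof}
By \eqref{eq:cps}, we have $\tilde V\ge Z^0L$ and $Z^0d\vp^0+\sum_iZ^id\vp^i\le0$. Integration by parts shows that $\tilde V$ is a local martingale minus an increasing process. If $\Pi=\sum_ia_iS^i$, then
\[
\tilde V\ge Z^0L\ge-C\Big(Z^0+e^{\eps}\sum_ia_iZ^i\Big).
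\]
The right side is a martingale, so $\tilde V$ is a supermartingale. For a free lunch we would get $\EE[Z^0_TL^n_T]\le0$. The displayed lower bounds at time $T$ are uniformly integrable in $n$, so Fatou's lemma would give $\EE[Z^0_T\xi]\le0$, which is impossible.
\end{proof}

\subsection{The core and its portfolios}
Put $x_i=(\beta_i,\mu_i)\in\R^{k+1}$. We write $\beta$ and $\mu$ for the coordinate functions on $\R^{k+1}$, and set
\[
m=\mu-\tfrac12|\beta|^2,\qquad S^x_t=\exp\big(\beta(x)\cdot W_t+m(x)t\big).
\]
Thus $S^i=S^{x_i}\sE(\gamma_iB^i)$, where $\sE$ is the stochastic exponential. The \textbf{core} $K\subset\R^{k+1}$ consists of the origin (the bond), the points $x_i$ with $\gamma_i=0$, and all limits of $x_{i_n}$ along sequences of distinct indices. It describes the assets that are, or can be made, free of idiosyncratic risk. The core is compact. Each of its neighborhoods contains $x_i$ for all but finitely many $i$, and the exceptions have $\gamma_i>0$.

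A \textbf{portfolio} on $F\subset K$ is a finitely supported function $y:F\to\R$. We write
\[
y(f)=\sum_xy(x)f(x),\qquad\|y\|=\sum_{x\ne0}|y(x)|,\qquad\Gamma_y(u)=y\big((u\cdot\beta)^2\big),\quad u\in\R^k .
\]
The portfolio is \textbf{hedged} if $y(1)=0$ and $y(\beta)=0$. It is \textbf{convex} if it is hedged and $\Gamma_y(u)>0$ whenever $u\cdot\beta$ is not constant on $\supp y$. For all other $u$, a hedged portfolio has $\Gamma_y(u)=0$. In the language of options, $\Gamma_y$ is the gamma of $\sum_xy(x)S^x$ and $y(m)$ is its theta.

An \textbf{affine function} will always mean an affine function of $\beta$. A \textbf{concave quadratic} is a function $\ell-\sum_{j=1}^r(u_j\cdot\beta)^2$ with $\ell$ affine and $r\ge0$.

\begin{definition}\label{def:irr}
A nonempty set $F\subset K$ is \textbf{reducible} if there are $u_1,\dots,u_r\in\R^k$ such that $\sum_j(u_j\cdot\beta)^2$ coincides on $F$ with an affine function and $u_1\cdot\beta$ is not constant on $F$. Otherwise it is \textbf{irreducible}.
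\end{definition}
So $F$ is reducible when its betas lie on a nontrivial convex quadric of their affine hull, such as an ellipsoid or a paraboloid. It is irreducible if $\beta(F)$ is a single point or has an interior point. The two pricing errors are
\begin{equation}\label{eq:eta}
\begin{split}
\eta_1&=\min_{\theta\in\R^k}\max_K|\mu-\theta\cdot\beta|=\sup\{y(\mu):\ y\text{ hedged},\ \|y\|\le1\},\\
\eta_2&=\sup\{y(m):\ y\text{ convex},\ \|y\|\le1\},
\end{split}
\end{equation}
where the portfolios are on $K$. The two expressions for $\eta_1$ agree by the usual duality for best uniform approximation. Convex portfolios satisfy $y(m)\le y(\mu)$, so $0\le\eta_2\le\eta_1<\infty$.

\subsection{The main results}
\begin{theorem}\label{thm:main}
For every $T>0$, the following statements are equivalent.
\begin{enumerate}
\item For every $\eps>0$, there is an $\eps$-consistent price system on $[0,T]$.
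\item For every $\eps>0$, there is no free lunch on $[0,T]$.
\item No convex portfolio has positive theta, that is, $\eta_2=0$.
\item On every irreducible subset of $K$, the function $m$ coincides with a concave quadratic.
\end{enumerate}
If $I$ is finite and these statements fail, then for all small $\eps$ there is an arbitrage that trades only at time $0$ and at one stopping time.
\end{theorem}

This is a consequence of a quantitative statement.

\begin{theorem}\label{thm:horizon}
\begin{enumerate}
\item If $\eta_2T<2\eps$, there is an $\eps$-consistent price system on $[0,T]$.
\item Let $\eta_2>0$ and $\kappa>1$. For all small enough $\eps$, there is a free lunch on $[0,T]$ whenever $\eta_2T\ge2\kappa\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compute}
If $K$ is irreducible, Lemma \ref{lem:sep} shows that $\eta_2$ is the uniform distance on $K$ from $m$ to the concave quadratics vanishing at $0$. If $K$ is reducible, every convex portfolio has $\sum_j\Gamma_y(u_j)=0$, so it is supported by one level set of $u_1\cdot\beta$. One may then treat each level set in the same way. For finite $K$, this recursion has depth at most $k$, and each step is a semidefinite program.
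\end{remark}

\begin{corollary}[Quadratic beta pricing]\label{cor:apt}
Suppose that $K$ is irreducible or that $k=1$. The statements of Theorem \ref{thm:main} hold if and only if there are $\theta\in\R^k$ and a positive semidefinite matrix $A$ such that the numbers
\[
\alpha_i=\mu_i-\theta\cdot\beta_i-\tfrac12\beta_i^{\top}(\mathrm{Id}-A)\beta_i
\]
vanish when $\gamma_i=0$ and, if $I$ is infinite, tend to zero.
\end{corollary}

\begin{corollary}[No restriction on returns]\label{cor:free}
Let $I=\{1,\dots,n\}$ and $\gamma_i=0$ for all $i$. Suppose that any $k+1$ or fewer of the points $0,\beta_1,\dots,\beta_n$ are affinely independent, and that a convex polynomial of degree exactly two vanishes at all of them. Then the statements of Theorem \ref{thm:main} hold for every choice of $\mu_1,\dots,\mu_n$.
\end{corollary}

\begin{remark}
The hypotheses of Corollary \ref{cor:free} hold in typical models with many factors. Let $\beta_i=\xi_i-\xi_0$, where $\xi_0,\dots,\xi_n$ are independent standard Gaussian vectors in $\R^k$. By \cite[Theorem 1.2]{BMMP}, there is $c>0$ such that, for $n+1\le ck^2$, with probability tending to one as $k\to\infty$, some $\Sigma\succeq0$ satisfies $\xi_i^\top\Sigma\xi_i=1$ for all $i$. On this event the corollary applies almost surely. Thus order $k^2$ stocks can have arbitrary returns under every positive spread, whereas frictionless restrictions begin with stock number $k+1$.
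\end{remark}

We turn to well-posedness. Fix $p\in(0,1)$, and for $\delta>0$ let
\[
u(\delta,\eps)=\sup\EE\Big[\int_0^\infty e^{-\delta t}\frac{c_t^p}{p}\,dt\Big],\qquad\delta^*(\eps)=\inf\{\delta>0:u(\delta,\eps)<\infty\},
\]
where the supremum is over solvent strategies with initial cash $1$.

\begin{theorem}\label{thm:wp}
The critical rate $\delta^*(\eps)$ is finite for every $\eps>0$, and $\lim_{\eps\to0}2\eps\,\delta^*(\eps)=p\eta_1$.
\end{theorem}

If solvency is only required at a terminal date, it is $\eta_2$ that decides.

\begin{corollary}\label{cor:credit}
Let $I$ be finite and $T>0$. Consider the supremum of $\EE[L_T^p]$ over strategies with initial cash $1$, bounded credit and $L_T\ge0$. It is finite for every $\eps>0$ if and only if $\eta_2=0$.
\end{corollary}

\begin{example}
Let $k=1$ and $\gamma_i=1$, let the $\beta_i$ be a dense sequence in $[0,1]$, and let $\mu_i=\theta\beta_i+b\beta_i^2$. No finite submarket has a frictionless arbitrage. Since $\min_s\max_{\beta\in[0,1]}|\beta^2-s\beta|=3-2\sqrt2$, Remark \ref{rem:compute} gives
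\[
\eta_1=(3-2\sqrt2)\,|b|,\qquad\eta_2=(3-2\sqrt2)\,(b-\tfrac12)^+ .
\]
If $0\ne b\le\frac12$, no spread allows a free lunch. Yet for each $\delta$, the investment problem is ill posed at all small spreads. If $b>\frac12$ and $\eps$ is small, the problem is well posed for large $\delta$, but there is no consistent price system on $[0,1]$. In contrast with \cite{CSZ13}, well-posedness then does not provide such a system.
\end{example}

\section{A heuristic derivation of a tracking problem}\label{sec:heur}

If $\tilde W$ is uniformly close to $W$, then $\exp(\beta\cdot\tilde W_t+mt)$ lies inside the spread. Uniform closeness does not constrain quadratic variation, so the covariance of $\tilde W$ is a control, as the volatility is in \cite{CSZ13}. That costs act like a change of volatility is an idea going back to Leland \cite{Lel85}. If $\tilde W$ has covariance $A$ and drift $-\theta$, these prices are martingales when $m=\theta\cdot\beta-\frac12\beta^\top A\beta$. This accounts for the concave quadratics.

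In the other direction, a hedged portfolio held for a short time is worth about $y(m)t+\frac12\Gamma_y(W_t)$, and the round trip costs about $2\eps\|y\|$. This accounts for the horizon $2\eps/\eta_2$.

There is a gap between these arguments. Separating $m$ from the concave quadratics only gives a portfolio with $\Gamma_y\ge0$, and in the null directions of $\Gamma_y$ the terms of higher order can cause losses. Corollary \ref{cor:free} shows that the gap is real: for five stocks with betas on a circle through $0$, a generic $m$ is not quadratic at all, and there is still no arbitrage. So a change of covariance does not produce enough consistent prices.

Brownian motion follows any continuous path closely with positive probability. We may therefore look for any martingale with small steps whose logarithm follows $tm$ up to an affine function, and leave the affine part to the factors. The rest of this section makes this precise.

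Let $F\subset K$ be compact and nonempty, and let $\sA\subset C(F)$ be the space of affine functions. For $f\in C(F)$, write $\|f\|$ for the supremum norm and $|f|_V$ for the distance from $f$ to a subspace $V$. A \textbf{chain} on $F$ is a martingale $(M_j)_{j=0}^N$, $N\ge1$, on a finite filtered probability space, whose values are strictly positive continuous functions on $F$, with $M_0\equiv1$. Its \textbf{mesh} is the largest value of $\|\log M_j-\log M_{j-1}\|$.

\begin{definition}
A chain \textbf{$\rho$-tracks} $f\in C(F)$ \textbf{modulo} $V$ if its mesh is at most $\rho$, $\|f\|\le N\rho$, and $|\log M_j-\frac jNf|_V\le\rho$ for all $j$ and all outcomes.
\end{definition}

\begin{proposition}\label{pro:track}
Let $F\subset K$ be compact and nonempty, $f\in C(F)$ and $\eta\ge0$. Suppose that $y(f)\le\eta\|y\|$ for all convex portfolios $y$ on $F$. Then for every $\rho>0$ there are $\alpha\in C(F)$, with $|\alpha(x)|\le\eta\mathbf 1_{\{x\ne0\}}$, and a chain that $\rho$-tracks $f-\alpha$ modulo $\sA$.
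\end{proposition}

\section{Proof of the main theorem: verification}\label{sec:verif}

In this section we take Proposition \ref{pro:track} for granted. The first subsection does not use it.

\subsection{Convex portfolios and concave quadratics}
\begin{lemma}\label{lem:alt}
The support of a nonzero convex portfolio is irreducible. Conversely, an irreducible set $F$ carries a hedged portfolio $y_0$ such that $\Gamma_{y_0}(u)>0$ whenever $u\cdot\beta$ is not constant on $F$.
\end{lemma}
\begin{proof}
If $y$ is convex and $\sum_j(u_j\cdot\beta)^2$ is affine on $\supp y$, then $\sum_j\Gamma_y(u_j)=0$. So every $u_j\cdot\beta$ is constant there.

For the converse, let $U$ be the span of the differences of points of $\beta(F)$. If $U=\{0\}$, take $y_0=0$. For hedged $y$ on $F$, the value $\Gamma_y(u)$ depends only on the projection of $u$ onto $U$. These forms make up a linear space. If it contains no positive definite form on $U$, separation gives $r\ge1$ nonzero vectors $u_j\in U$ with $\sum_j\Gamma_y(u_j)=0$ for every hedged $y$. Then $\sum_j(u_j\cdot\beta)^2$ is annihilated by every portfolio that annihilates the finite-dimensional space of affine functions. It is therefore affine on $F$, and $F$ is reducible.
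\end{proof}

\begin{lemma}\label{lem:sep}
Let $F$ be irreducible, $f:F\to\R$ and $\eta\ge0$. If $y(f)\le\eta\|y\|$ for all convex $y$ on $F$, then some concave quadratic $q$ satisfies
\begin{equation}\label{eq:near}
|f(x)-q(x)|\le\eta\mathbf 1_{\{x\ne0\}}
\end{equation}
for all $x\in F$.
\end{lemma}
\begin{proof}
Let $\sQ$ be the closed cone of concave quadratics, viewed as polynomials on the affine hull of $\beta(F)$. Take $y_0$ and $U$ from Lemma \ref{lem:alt}, and a finite nonempty set $G_0\subset F$ containing $\supp y_0$. Since $\Gamma_{y_0}$ is positive definite on $U$, the set $\beta(G_0)$ affinely spans that hull.

Write $q\in\sQ$ as $\ell-\sum_j(u_j\cdot\beta)^2$ with $u_j\in U$. Then $-y_0(q)\ge c\sum_j|u_j|^2$ for a fixed $c>0$. A bound for $q$ on $G_0$ thus bounds its quadratic part, and then its affine part. Hence, for finite $G$ with $G_0\subset G\subset F$, the cone $\sQ|_G$ is closed, and the set $\sQ_G$ of those $q\in\sQ$ that satisfy \eqref{eq:near} on $G$ is compact.

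Suppose that $\sQ_G$ is empty. Separation in $\R^G$ gives a portfolio $y$ with $y(f)>\eta\|y\|$ and $y(q)\le0$ for all $q\in\sQ$. So $y$ is hedged and $\Gamma_y\ge0$. For small $s>0$, the portfolio $y+sy_0$ is convex and violates the hypothesis. Therefore all the sets $\sQ_G$ are nonempty, and by compactness they have a common element.
\end{proof}

\subsection{From chains to consistent prices}
We prove part (1) of Theorem \ref{thm:horizon}. As in \cite{GRS08}, a discrete martingale is embedded in the market by using the full support of the paths. Choose $\rho>0$ and $r>0$ with
\[
\tfrac12\eta_2T+12\rho\le\eps,\qquad r\sup_i|\beta_i|\le\rho .
\]
Proposition \ref{pro:track}, applied to $Tm$ on $K$, gives $\alpha$ with $\|\alpha\|\le\eta_2T$ and $\alpha(0)=0$, and a chain that $\rho$-tracks $g=Tm-\alpha$ modulo $\sA$.

A \textbf{plan} is a chain $(M_j)_{j=0}^N$ on $K$ with $M_j(0)=1$ and mesh at most $5\rho$, together with adapted vectors $w_j\in\R^k$, $w_0=0$, such that
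\begin{equation}\label{eq:plan}
\big\|\log M_j-w_j\cdot\beta-\tfrac jNg\big\|\le5\rho,\qquad 0\le j\le N.
\end{equation}
Put $t_j=jT/N$. Each outcome of positive probability defines a polygonal path with $w(t_j)=w_j$. Interpolating \eqref{eq:plan} and using the bound on the mesh, we get
\begin{equation}\label{eq:plan2}
\big\|\log M_j-w(t)\cdot\beta-\tfrac tTg\big\|\le10\rho,\qquad t\in[t_{j-1},t_j].
\end{equation}

\begin{lemma}\label{lem:steer}
For every continuous $\omega:[0,T]\to\R^k$ with $\omega(0)=0$, some plan has a path within uniform distance $r/2$ of $\omega$.
\end{lemma}
\begin{proof}
Take the chain that tracks $g$. Reweight its probabilities by $M_N(0)$ and replace $M_j$ by $M_j/M_j(0)$. Since $g(0)=0$ and $\beta(0)=0$, this gives a plan whose mesh and error in \eqref{eq:plan} are at most $2\rho$. Slow it down to length $N'=nN$ by using $(M_{\lceil j/n\rceil},w_{\lceil j/n\rceil})$ at step $j$. The error is now at most $3\rho$.

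Put $\omega_j=\omega(jT/N')$ and $R_j=\exp(\omega_j\cdot\beta+\frac j{N'}g)$. Choose $n$ so large that the polygon through the $\omega_j$ is within $r/2$ of $\omega$, and that both $R_j/R_{j-1}$ and $2-R_j/R_{j-1}$ take values in $[e^{-\rho},e^{\rho}]$.

Toss a fair coin at each step. As long as only heads have appeared, the new plan is at $(R_j,\omega_j)$. If the first tail appears at step $j$, it moves to $(2R_{j-1}-R_j,\omega_{j-1})$. For the remaining $N'-j$ steps it follows an independent copy of the slowed plan, multiplying the first components and adding the second ones. The result is a martingale that equals $1$ at $x=0$. Its mesh is at most $2\rho$, and its error is at most $\rho+\|g\|/N'+3\rho\le5\rho$. The outcome with no tails gives the required path.
\end{proof}

\begin{lemma}\label{lem:embed}
For every plan there are nonnegative martingales $Z^0,(Z^i)_{i\in I}$ that satisfy \eqref{eq:cps}, with $Z^0_0=1$ and $\{Z^i_T\}$ uniformly integrable. Moreover, $Z^0_T>0$ almost surely on the event that $\sup_t|W_t-w(t)|<r$ for some path $w$ of the plan.
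\end{lemma}
\begin{proof}
Index the outcomes of the plan by $\nu$, with probabilities $p_\nu>0$. Let
\[
E^\nu_j=\Big\{\sup_{t\le t_j}|W_t-w^\nu(t)|<r\Big\},\qquad
D^\nu_t=\EE\Big[\prod_{j=1}^N\frac{\mathbf 1_{E^\nu_j}}{\PP(E^\nu_j\,|\,\sF_{t_{j-1}})}\,\Big|\,\sF_t\Big],
\]
with $0/0=0$. The $j$th denominator is positive on $E^\nu_{j-1}$, so $D^\nu_0=1$ and $D^\nu_{t_j}$ is the product of the first $j$ factors. The martingale $D^\nu$ is a functional of $W$ alone, and $D^\nu_t>0$ implies $|W_t-w^\nu(t)|<r$.

The paths $w^\nu$ are bounded. So there is a finite set $J\subset\{i:\gamma_i>0\}$ such that each $i\notin J$ has a point $\bar x_i\in K$ with
\begin{equation}\label{eq:proxy}
|(\beta_i-\beta(\bar x_i))\cdot w^\nu(t)|+T|m(x_i)-m(\bar x_i)|\le\rho\qquad\text{for all }\nu,t .
\end{equation}
The stocks in $J$ are handled through their own noise. Set
\[
G^\nu=\sE\Big(-\sum_{i\in J}\int_0^\cdot\frac{\beta_i\cdot\dot w^\nu(t)+m(x_i)}{\gamma_i}\,dB^i_t\Big),
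\]
\[
H^{\nu,i}_t=\sE(\gamma_iB^i)_t\times
\begin{cases}
M^\nu_N(\bar x_i)\,e^{\alpha(\bar x_i)/2},&i\notin J,\\
\exp\big(\beta_i\cdot w^\nu(t)+m(x_i)t\big),&i\in J.
\end{cases}
\]
Each $G^\nu H^{\nu,i}$ is a constant times a stochastic exponential with bounded deterministic integrands, and is independent of $W$. Hence
\[
Z^0=\sum_\nu p_\nu D^\nu G^\nu,\qquad Z^i=\sum_\nu p_\nu D^\nu G^\nu H^{\nu,i}
\]
are martingales, and $Z^0_T$ is positive on the stated event.

Fix $t\in[t_{j-1},t_j]$. The product $D^\nu_tG^\nu_t$ depends on $\nu$ only through the first $j$ steps. By the martingale property of the chain, we may replace $M_N^\nu$ by $M_j^\nu$ in the formula for $Z^i_t$. After this replacement, \eqref{eq:plan2} and \eqref{eq:proxy} show that, on $\{D^\nu_t>0\}$,
\[
\big|\log(H^{\nu,i}_t/S^i_t)\big|\le\big|\tfrac12-\tfrac tT\big|\,\|\alpha\|+12\rho\le\eps,\qquad i\notin J .
\]
For $i\in J$ the left side is at most $\rho$. Summing over $\nu$ gives \eqref{eq:cps}.

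Finally, for $i\notin J$ we have $Z^i_T\le CZ^0_T\,\sE(\gamma_iB^i)_T$, with $C$ independent of $i$. The two random factors are independent, and the second is bounded in $L^2$ uniformly in $i$. This gives uniform integrability.
\end{proof}

Apply the two lemmas to a dense sequence of paths $\omega^n$, and call the resulting families $Z^{(n)}$. The associated events cover the whole path space. So $Z=\sum_{n\ge1}2^{-n}Z^{(n)}$ consists of strictly positive martingales that satisfy \eqref{eq:cps}. Since $\EE[Z^{(n),i}_T]\le e^\eps$, the tail of the series is small in $L^1$ uniformly in $i$, and uniform integrability is preserved. This proves part (1) of Theorem \ref{thm:horizon}.

\subsection{From convex portfolios to free lunches}
\begin{lemma}\label{lem:basket}
For each $x\in K\setminus\{0\}$ there are baskets $S^{x,n}$ such that $\sup_{t\le T}|S^{x,n}_t/S^x_t-1|\to0$ in probability for every $T$. The baskets of two distinct points have no stock in common for large $n$. If $I$ is finite, then $S^{x,n}=S^x$.
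\end{lemma}
\begin{proof}
If $x=x_i$ with $\gamma_i=0$, take $S^i$. Otherwise choose distinct indices $i_j$ with $x_{i_j}\to x$, and put $S^{x,n}=\frac1n\sum_{j=n+1}^{2n}S^{i_j}$. The ratios $S^{x_{i_j}}/S^x$ tend to $1$ uniformly on $[0,T]$, path by path. The average of the independent martingales $\sE(\gamma_{i_j}B^{i_j})$ tends to $1$ uniformly on $[0,T]$ in $L^2$, by Doob's inequality. The remaining claims are clear.
\end{proof}

We prove part (2) of Theorem \ref{thm:horizon}. Put $s=\kappa^{1/3}$ and choose a convex $y$ with $\|y\|=1$ and $\vartheta=y(m)>\eta_2/s$. Pick $x_*\in\supp y$, taking $x_*=0$ if possible. Let $U$ be the span of the vectors $\beta(x)-\beta(x_*)$ for $x\in\supp y$, and let $W^U$ be the projection of $W$ onto $U$. Then $\sum_xy(x)S^x_t=S^{x_*}_th(W^U_t,t)$, where
\[
h(w,t)=\sum_xy(x)e^{(\beta(x)-\beta(x_*))\cdot w+(m(x)-m(x_*))t}
=\vartheta t+\tfrac12\Gamma_y(w)+O(|w|^3+|w|t+t^2).
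\]
The form $\Gamma_y$ is positive definite on $U$. So there is $c>0$ such that $h(w,t)\ge\vartheta t/s+c|w|^2$ for all small $w\in U$ and $t\ge0$. Let
\[
\tau=\frac{2s^2\eps}{\vartheta}\wedge\inf\{t:|W^U_t|\ge\eps^{1/4}\}.
\]
Then $\tau\le T$, and $h(W^U_\tau,\tau)\ge2s\eps$ for small $\eps$.

Suppose for a moment that the assets $S^x$ are traded. At time $0$, acquire the position $y$, reducing the holding of $x_*$ so that the net payment is zero. The reduction is $\eps+O(\eps^2)$. Up to time $\tau$ we have $S^x/S^{x_*}=1+O(\eps^{1/4})$ on $\supp y$, so liquidation costs $S^{x_*}_\tau(\eps+o(\eps))$. The error bounds are deterministic, and the liquidation value at $\tau$ is
\[
\xi=S^{x_*}_\tau\big(h(W^U_\tau,\tau)-2\eps+o(\eps)\big)>0
\]
for small $\eps$.

Now take the same position in the baskets $S^{x,n}$. Liquidate at $\tau$ if the liquidation value is nonnegative, and otherwise hold until $T$. Then $L^n\ge-C(1+\Pi^n)$, where $\Pi^n$ is the average of the baskets used and $C$ does not depend on $n$. By Lemma \ref{lem:basket}, $L^n_T\to\xi$ in probability. This is a free lunch. If $I$ is finite, it is an arbitrage with two trading times.

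\subsection{Proofs of Theorem \ref{thm:main} and its first two corollaries}
In Theorem \ref{thm:main}, the implications $(3)\Rightarrow(1)$ and $(2)\Rightarrow(3)$ follow from the two parts of Theorem \ref{thm:horizon}, and $(1)\Rightarrow(2)$ is Proposition \ref{pro:easy}. Lemma \ref{lem:sep} with $\eta=0$ gives $(3)\Rightarrow(4)$. If (4) holds and $y\ne0$ is convex, then $m$ is a concave quadratic on $\supp y$ by Lemma \ref{lem:alt}, so $y(m)\le0$. The assertion about finite $I$ was proved above.

The condition in Corollary \ref{cor:apt} says exactly that $m=\theta\cdot\beta-\frac12\beta^\top A\beta$ on $K$. This implies (4). It follows from (4) if $K$ is irreducible, because $m(0)=0$. If $k=1$ and $K$ is reducible, then $\beta$ takes exactly two values on $K$, one of them $0$. By (4), $m$ is constant on each level set, so it is linear in $\beta$.

In Corollary \ref{cor:free}, a nonzero hedged portfolio is an affine dependence among the betas, so the betas in its support affinely span $\R^k$. If it were convex, its gamma would be positive definite on $\R^k$. It would then assign a positive value to the given polynomial, which vanishes on $K$. Hence there is no nonzero convex portfolio, and $\eta_2=0$. \qed

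\section{Main ideas behind the proof of existence for the tracking problem}\label{sec:ideas}

Call a function \emph{reversible} if all its real multiples can be tracked with any precision. Affine functions are reversible. The first idea is that every reversible function $v$ can serve as a new factor. Multiply the prices by $1\pm hv$ with equal probabilities, and then undo the change $\pm hv$ of the logarithm. In both cases the net change is close to $-h^2v^2/2$, so $-v^2$ can be tracked.

On a reducible set, this applies to a factor $a$ whose square is also reversible. The variance of $a$ can then be made arbitrarily large at no cost, and its covariance with any other factor $v$ becomes a free parameter. Thus $av$ is reversible, and by iteration so is $\phi(a)v$ for every continuous $\phi$. Enlarging the set of control directions in this way follows the saturation method of Jurdjevic and Kupka \cite{JurKup81}.

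The factors can now be moved separately on the different level sets of $a$. These sets have betas of lower dimension, so the problem can be solved on each of them by induction. The solutions are then glued by a partition of unity. This step resembles Bishop's form of the Stone--Weierstrass theorem \cite{Bis61}, and the passage to level sets is a form of facial reduction \cite{BorWol81}. A convex combination of two chains need not track anything. Instead, we stop each chain at a time proportional to its weight in the partition.

\section{An existence proof for the tracking problem}\label{sec:exist}

Fix a nonempty compact set $F\subset K$. Chains are \textbf{concatenated} by running them one after another and multiplying their values. The result is a chain, even if the choice of a later chain depends on the earlier outcomes. Different lengths can be equalized by adding constant steps.

\subsection{The cone of trackable functions}
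\begin{lemma}\label{lem:repeat}
Suppose that a chain has mesh at most $r$, that $|\log M_j|_V\le r$ for all $j$, and that $|\log M_N-f/n|_V\le e$. Then the concatenation of $n$ independent copies $\rho$-tracks $f$ modulo $V$, with $\rho=r+ne+\|f\|/n$.
\end{lemma}
\begin{proof}
After $l$ complete copies and during the next one, the logarithm is within $le+r$ of $\frac lnf$ modulo $V$. The elapsed fraction of the steps differs from $l/n$ by at most $1/n$. The other two requirements are clear.
\end{proof}

Let $\sC$ be the set of $f\in C(F)$ such that, for all $t,\rho>0$, some chain $\rho$-tracks $tf$ modulo $\sA$. Let $\sL=\sC\cap(-\sC)$ be the set of reversible functions.

\begin{lemma}\label{lem:cone}
The set $\sC$ is a closed convex cone containing $\sA$. Hence $\sL$ is a closed subspace containing $\sA$.
\end{lemma}
\begin{proof}
Long constant chains track affine functions. A chain that $\rho$-tracks $f$ also $2\rho$-tracks every function within $\rho$ of $f$, so $\sC$ is closed. For $f,g\in\sC$, concatenate chains that $n^{-2}$-track $tf/n$ and $tg/n$. Then apply Lemma \ref{lem:repeat} to $t(f+g)$, with $r=O(1/n)$ and $e=2n^{-2}$.
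\end{proof}

\begin{lemma}\label{lem:subst}
If some chain $\rho$-tracks $f$ modulo $\sL$, then some chain $10\rho$-tracks $f$ modulo $\sA$.
\end{lemma}
\begin{proof}
Choose adapted $v_j\in\sL$, with $v_0=0$, such that $\|\log M_j-v_j-\frac jNf\|\le2\rho$. Then $\|v_j-v_{j-1}\|\le6\rho$. After step $j$, insert a chain that $(\rho/N)$-tracks $v_{j-1}-v_j$ modulo $\sA$. Finitely many chains are needed, and we pad them to a common length.

Consider a time after step $j$ of the original chain and before its step $j+1$. Modulo $\sA$, the new logarithm is within $\rho$ of
\[
\log M_j-v_{j-1}-s(v_j-v_{j-1})
\]
for some $s\in[0,1]$. This function is within $8\rho$ of $\frac jNf$. The elapsed fraction of the steps differs from $j/N$ by at most $1/N$, which adds at most $\rho$. The mesh is still at most $\rho$.
\end{proof}

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item If $v\in\sL$, then $-v^2\in\sC$.
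\item If $a$, $a^2$ and $v$ belong to $\sL$, then $\phi(a)v\in\sL$ for every continuous function $\phi$ on $a(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $h=\sqrt{2t/n}$ with $n$ large. Consider the one-step chain with $M_1=1\pm hv$, each sign having probability $\frac12$. Its mesh is $O(h)$, and $|\log M_1+tv^2/n|_{\sL}=O(h^3)$. By Lemma \ref{lem:repeat}, the function $-tv^2$ is tracked modulo $\sL$ with precision $O(h)$. Now apply Lemma \ref{lem:subst}.

(2) By (1), for every $s>0$,
\[
\pm2av-s^2v^2=a^2/s^2-(a/s\mp sv)^2\in\sC .
\]
Letting $s\to0$ gives $av\in\sL$. Iterating, we get $\phi(a)v\in\sL$ for polynomials $\phi$. The general case follows by uniform approximation.
\end{proof}

\subsection{Proof of Proposition \ref{pro:track}}
If $F$ is irreducible, take $q$ from Lemma \ref{lem:sep} and put $\alpha=f-q$. By Lemmas \ref{lem:cone} and \ref{lem:alg}(1), $q\in\sC$, which proves the claim.

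For general $F$ we use induction on the dimension of the affine hull of $\beta(F)$. In dimension zero, $F$ is irreducible. So let $F$ be reducible, take $u_1,\dots,u_r$ as in Definition \ref{def:irr}, and put $a=u_1\cdot\beta$. Both $-a^2$ and $a^2$ coincide on $F$ with concave quadratics. Therefore $a,a^2\in\sL$, and Lemma \ref{lem:alg}(2) applies. Fix $n\ge1$.

\medskip
\noindent\textbf{Step 1:} \emph{Chains near a level set.}
For $z\in a(F)$, the betas of $F_z=F\cap\{a=z\}$ have an affine hull of smaller dimension. Apply the induction hypothesis on $F_z$ to $f/n$ and $\eta/n$. It gives $\alpha_z$ with $|\alpha_z(x)|\le\eta\mathbf 1_{\{x\ne0\}}$, and a chain $M^z$ of length $N_z$ that $n^{-2}$-tracks $g_z=(f-\alpha_z)/n$ modulo the affine functions. Choose affine functions $\ell^z_j$ that attain the distances in this statement, with $\ell^z_0=0$.

By Tietze's theorem, extend $\alpha_z$ continuously to $F$ with the same bound, prescribing the value $0$ at $0$ if $0\in F$. Extend the finitely many values of $M^z_{N_z}$ to positive continuous functions on $F$. Taking conditional expectations and dividing by the mean extends $M^z$ to a chain on $F$. By continuity and compactness, there is $r_z>0$ such that, on $\{|a-z|<r_z\}$,
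\begin{equation}\label{eq:local}
\big|\log M^z_j-\log M^z_{j-1}\big|\le2n^{-2},\qquad
\Big|\log M^z_j-\ell^z_j-\frac j{N_z}g_z\Big|\le2n^{-2}
\end{equation}
for all $j$ and all outcomes.

\medskip
\noindent\textbf{Step 2:} \emph{Stopping.}
Take the piecewise linear hat functions $\phi_l$ of a fine grid on $\R$, keeping those that do not vanish identically on $a(F)$, and put $s_l=\phi_l(a)$. The $s_l$ sum to one on $F$, and at most two are nonzero at any point. By the Lebesgue number lemma, for a fine enough grid each set $\{s_l>0\}$ lies in $\{|a-z_l|<r_{z_l}\}$ for some $z_l\in a(F)$.

Fix $l$ and write $z=z_l$. Put $\chi_i=(N_zs_l-i+1)^+\wedge1$ and define
\[
\hat M^l_j=1+\sum_{i=1}^j\chi_i\,(M^z_i-M^z_{i-1}),\qquad
v^l_j=\sum_{i=1}^j\chi_i\,(\ell^z_i-\ell^z_{i-1}).
\]
Thus $\hat M^l(x)$ is $M^z(x)$ stopped at the real time $N_zs_l(x)$, with linear interpolation in the last step. It is a chain on $F$ with mesh at most $2n^{-2}$, and it equals $1$ where $s_l=0$. Each $\chi_i$ is a continuous function of $a$, so $v^l_j\in\sL$ by Lemma \ref{lem:alg}(2).

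The logarithm of an interpolated value and the interpolated logarithm both lie between two consecutive values of $\log M^z$. Since $\sum_{i\le j}\chi_i=j\wedge N_zs_l$, the bounds \eqref{eq:local} give
\begin{equation}\label{eq:stopped}
\Big|\log\hat M^l_j-v^l_j-\Big(\frac j{N_z}\wedge s_l\Big)g_z\Big|\le4n^{-2}\,\mathbf 1_{\{s_l>0\}}\qquad\text{on }F.
\end{equation}

\medskip
\noindent\textbf{Step 3:} \emph{Gluing.}
Let $\alpha=\sum_ls_l\alpha_{z_l}$. It satisfies the required bound, and $\sum_ls_lg_{z_l}=(f-\alpha)/n$. Concatenate independent copies of the finitely many chains $\hat M^l$, and call the result $(M_j)_{j=0}^N$. At each point of $F$, at most two of the errors in \eqref{eq:stopped} are nonzero. Therefore
\[
|\log M_j|_{\sL}\le\frac{\|f\|+\eta}n+\frac8{n^2}\quad\text{for all }j,\qquad
\Big|\log M_N-\frac{f-\alpha}n\Big|_{\sL}\le\frac8{n^2}.
\]
By Lemma \ref{lem:repeat}, some chain tracks $f-\alpha$ modulo $\sL$ with precision $(2\|f\|+2\eta+16)/n$. By Lemma \ref{lem:subst}, some chain tracks it modulo $\sA$ with ten times that precision. Taking $n$ large completes the proof. \qed

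\section{The well-posedness threshold}\label{sec:wp}

\subsection{The upper bound in Theorem \ref{thm:wp}}
Fix $\eta>\eta_1$, and let $\theta$ attain the minimum in \eqref{eq:eta}. The set $J$ of those $i$ with $|\mu_i-\theta\cdot\beta_i|>\eta$ is finite, and $\gamma_i>0$ on $J$. Put $\zeta_i=(\mu_i-\theta\cdot\beta_i)/\gamma_i$ for $i\in J$, and let
\[
\Theta=|\theta|^2+\sum_{i\in J}\zeta_i^2,\qquad\lambda=\frac{\eta}{1-e^{-2\eps}},\qquad
Y_t=e^{-\lambda t}\,\sE\Big(-\theta\cdot W-\sum_{i\in J}\zeta_iB^i\Big)_t .
\]
Given a solvent strategy, value each position at the price of acquiring it:
\[
X^i=\big(e^{\eps}(\vp^i)^+-e^{-\eps}(\vp^i)^-\big)S^i,\qquad V=\vp^0+\sum_iX^i .
\]
Trades never increase $V$, so $dV\le\sum_iX^i\,dS^i/S^i-c\,dt$. Also $V\ge V-L\ge(1-e^{-2\eps})\sum_i|X^i|$, so $\eta\sum_i|X^i|\le\lambda V$. By It\^o's formula, $YV+\int_0^\cdot Yc\,dt$ is a nonnegative local supermartingale. Hence
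\begin{equation}\label{eq:budget}
\EE\Big[Y_tL_t+\int_0^tY_sc_s\,ds\Big]\le1,\qquad t\ge0 .
\end{equation}
Let $q=p/(1-p)$. H\"older's inequality gives
\[
\EE\int_0^\infty e^{-\delta t}c_t^p\,dt\le\Big(\int_0^\infty e^{-\delta(1+q)t}\,\EE[Y_t^{-q}]\,dt\Big)^{1-p},
\]
and $\EE[Y_t^{-q}]=\exp(q\lambda t+\frac12q(1+q)\Theta t)$. It follows that
\[
\delta^*(\eps)\le\frac{p\eta}{1-e^{-2\eps}}+\frac{p\,\Theta}{2(1-p)} .
\]
As $\Theta$ does not depend on $\eps$, we get $\limsup_{\eps\to0}2\eps\delta^*(\eps)\le p\eta_1$.

\subsection{The lower bound in Theorem \ref{thm:wp}}
We may assume that $\eta_1>0$. Fix a hedged $y$ with $\|y\|=1$ and $\vartheta=y(\mu)>0$, and fix $b\in(0,1)$ and $H>0$. Put
\[
g=\frac{(1-b)\vartheta}{2\eps},\qquad\Lambda(t)=\frac{1-b}{2\eps}\,e^{gt},\qquad0\le t\le H\eps .
\]
Then $\Lambda=O(1/\eps)$ and $\int_0^t\vartheta\Lambda(s)\,ds=e^{gt}-1$. Divide $[0,H\eps]$ into $n=\lceil\eps^{-1/2}\rceil$ intervals $[t_j,t_{j+1}]$ of equal length $h=O(\eps^{3/2})$.

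Suppose first that the assets $S^x$ are traded. Start with cash $1$. At each $t_j$ with $j<n$, rebalance so as to hold $\Lambda(t_j)y(x)/S^x_{t_j}$ units of every $x\ne0$. For $t\in(t_j,t_{j+1}]$ let
\[
R_t=\max_{x\in\supp y}\big|S^x_t/S^x_{t_j}-1\big| .
\]
Then $\EE[R_t^2]=O(h)$, and $\sup_tR_t\to0$ in probability as $\eps\to0$.

Since $y$ is hedged, the gains before costs have drift $\Lambda(t_j)(\vartheta+O(R_t))$ and volatility $\Lambda(t_j)O(R_t)$. The expected quadratic variation is $O(h/\eps)$, and the expected accumulated error in the drift is $O(\sqrt h+h/\eps)$. So the gains equal $e^{gt}-1+o(1)$, uniformly in $t$, in probability.

The volume traded up to time $t$ is at most $\Lambda(t)+\sum_j\Lambda(t_{j-1})R_{t_j}$, and the sum has expectation $O(n\sqrt h/\eps)=o(1/\eps)$. Liquidation at time $t$ adds a volume of at most $\Lambda(t)(1+R_t)$. Each unit of volume costs at most $e^\eps-1$. Therefore
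\[
L_t\ge e^{gt}-2\eps\Lambda(t)-o(1)=be^{gt}-o(1),
\]
uniformly in $t$, in probability.

Fix a small $\eps$, and replace the assets $S^x$ by sufficiently accurate baskets from Lemma \ref{lem:basket}. With probability at least $\frac12$, we then have $L_t\ge\frac b3e^{gt}$ on all of $[0,H\eps]$. Liquidate at $H\eps$, or earlier if $L$ reaches zero or a scheduled trade would make it negative. This is a solvent strategy, and its terminal cash $\Xi$ satisfies
\[
\EE[\Xi^p]\ge\tfrac12(b/3)^pe^{pgH\eps}.
\]
Repeat it on $l$ consecutive periods, reinvesting the proceeds, and then consume the cash at a constant rate during one unit of time. The returns of the periods are independent and identically distributed, so
\[
u(\delta,\eps)\ge\tfrac1p\,e^{-\delta(lH\eps+1)}\big(\EE[\Xi^p]\big)^l .
\]
Letting $l\to\infty$ shows that $u(\delta,\eps)=\infty$ if $\delta H\eps<\log\EE[\Xi^p]$. Hence
\[
\liminf_{\eps\to0}2\eps\,\delta^*(\eps)\ge p(1-b)\vartheta+\frac2H\log\big(\tfrac12(b/3)^p\big).
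\]
Let $H\to\infty$, then $b\to0$ and $\vartheta\to\eta_1$. This completes the proof of Theorem \ref{thm:wp}. \qed

\subsection{Proof of Corollary \ref{cor:credit}}
If $\eta_2>0$ and $\eps$ is small, multiples of the arbitrage in Theorem \ref{thm:main} give unbounded utility.

Let $\eta_2=0$. We show that terminal solvency implies solvency at all times, as Schachermayer \cite{Sch14} did for one stock. Take an $\eps'$-consistent price system $Z$ with $\eps'<\eps$, and signs $s_i=\pm1$. Multiplying each $Z^i$ by $e^{s_i(\eps-\eps')}$ gives an $\eps$-consistent price system. If a strategy has bounded credit and $L_T\ge0$, Proposition \ref{pro:easy} yields
\[
\vp^0_t+\sum_i\vp^i_t\,e^{s_i(\eps-\eps')}Z^i_t/Z^0_t\ge0,\qquad t\le T .
\]
Let $\eps'\to0$ and minimize over the signs to get $L_t\ge0$. So \eqref{eq:budget} applies on $[0,T]$, and H\"older's inequality gives $\EE[L_T^p]\le(\EE[Y_T^{-q}])^{1-p}<\infty$. \qed

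\end{document}
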